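# Degree-Čech complexes recover sets of positive reach at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerber and Razanaparany showed that the degree-Čech complex of a uniform sample of a closed manifold of reach $\tau$, mixed with a limited fraction of uniform outliers, has the homotopy type of the manifold for radii in $[\tau/150,\tau/60]$ and a narrow band of degrees. We prove reconstruction for all radii below $\tau/5$, for any fraction of outliers in $(0,1)$, and asymptotically for all degrees between the background level and the smallest degree on the shape. The shape may be any compact set of positive reach, with any sampling measure. The constant $1/5$ is optimal, already for closed manifolds with smooth densities. For uniformly sampled manifolds, we also reduce the required sample size by orders of magnitude, and we determine the order of the number of inliers needed when almost all points are outliers.

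## 1 Introduction

*Topological inference* asks when a finite sample reveals the topology of the shape it was drawn from. Niyogi, Smale, and Weinberger [12] proved that a union of balls around a dense sample of a manifold has the homotopy type of that manifold. Attali et al. [1] found tight conditions of this kind for sets of positive reach. These theorems need every sample point to be close to the shape, so they do not apply when outliers are scattered through the ambient space.

The *degree-Čech complex* deals with outliers through a second parameter: at radius $r$ and degree $k$, only the points with at least $k$ sample points within distance $2r$ receive a ball. One would like to know on which part of the $(k,r)$-plane this complex is correct.

Kerber and Razanaparany [10] recently exhibited such a region for a closed $m$-manifold of reach $\tau$, sampled uniformly and mixed with a fraction $w$ of uniform outliers. Their radius lies in $[\tau/150,\tau/60]$. Their degree lies, at best, between about $0.91^m$ and $0.98^m$ times the number of inliers expected in a $2r$-ball on the manifold. For a given manifold, this interval is empty when $w$ is close to $1$; for surfaces in $\mathbb R^3$ they show it to be eventually non-empty if $w<0.443$.

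**Contribution.** We enlarge this region and determine where the enlargement has to stop.

- Reconstruction holds for every $r<\tau/5$ and every $w\in(0,1)$, provided that the outliers fill a neighborhood of the shape. Up to lower-order terms, $k$ can be anywhere between the background degree and the smallest expected degree of an inlier. The shape is any compact set of positive reach, and the sampling measure is arbitrary (Theorem 1). This includes manifolds with boundary, a case left open in [10].
- The bound $\tau/5$ is optimal, and so is its analogue for core bifiltrations (Theorem 2).
- In the setting of [10], we give a version with small constants that contains their theorem on the degree-Čech complex (Theorem 3). For their example of a sphere, $3$ million points replace $45.6$ billion.
- For an $m$-manifold among $n$ points in $[0,1]^d$, the critical number of inliers has order $\sqrt n$ if $d\le 2m$, and $n^{m/d}(\log n)^{1-m/d}$ if $d>2m$ (Theorem 4).

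**Related work.** The closest result is [10], and we compare methods at the end of Section 2. Removing points of low degree goes back at least to Balakrishnan et al. [2]. They treat closed manifolds with densities bounded from below and a general fraction of outliers. However, they count neighbors at a scale much smaller than the radius of the balls, so their result does not cover the degree-Čech complex.

Rolle [14] computed the degree-Rips complexes of an annulus with outliers. Stability theorems for degree and core bifiltrations [5, 4] give interleavings, which do not determine the homotopy type at a single pair of parameters. Other approaches to inference with outliers use the distance to a measure [8] or kernel density estimates [6].

## 2 Overview of our approach

Balls $B(x,s)$ are closed unless stated otherwise. We write $A^s$ for the set of points within distance $s$ of $A$, and $v_d$ for the volume of the unit ball of $\mathbb R^d$. A *closed manifold* is a smooth compact submanifold of $\mathbb R^d$ without boundary, of dimension $1\le m<d$.

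**The point sample.** Let $Q=[0,1]^d$. Let $M\subseteq Q$ be a compact set of reach at least $\tau\in(0,\infty)$. This means that every point $x$ at distance less than $\tau$ from $M$ has a unique nearest point $\pi_M(x)$ in $M$. Let $\mu$ be a probability measure whose support is $M$.

A *$w$-sample* $P$ consists of $n$ independent points: $N=(1-w)n$ *inliers* with law $\mu$, and $L=wn$ *outliers* uniform in $Q$. We assume that $N$ and $L$ are integers, and we count points with multiplicity. The model of [10] is the case where $M$ is a closed manifold and $\mu$ is uniform. Put
$$\varphi(s)=\inf_{z\in M}\mu(B(z,s)),\qquad \psi(s)=\min_{x\in Q}\operatorname{Vol}(B(x,s)\cap Q).$$
By compactness, $\varphi(s)>0$ for $s>0$. Also, $\psi(s)\ge v_d(s/2)^d$ for $s\le\frac12$.

**Degree-Čech complexes.** Fix $c\in(0,1]$ and write $\rho=2cr$ throughout. The *neighbors* of $x\in P$ are the sample points in $B(x,\rho)$, including $x$, and their number is the *degree* of $x$. A point is *retained* if its degree is at least $k$, and $X$ denotes the set of retained points.

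As in [10], the complex $C^{(c)}_{k,r}(P)$ is the nerve of the $r$-balls around $X$. For $c=1$ it is the degree-Čech complex, and in general it belongs to a core bifiltration [4]. It is homotopy equivalent to $X^r$ by the Nerve Theorem [3].

We say that $(k,r)$ *reconstructs* $M$ if $X^r$ contains $M$ and deformation retracts onto it. In that case $C^{(c)}_{k,r}(P)\simeq M$. By functoriality of the Nerve Theorem, any map of the bifiltration between two such pairs is a homotopy equivalence.

**Our approach for general shapes.** When $k$ is only slightly above the background degree, outliers at distance almost $\rho$ from $M$ are retained. Two of their balls may then meet high above $M$ and create a spurious cycle. We show that other outliers fill in the space underneath.

Indeed, suppose that the ball of a retained point $a$ overhangs an uncovered region. If $r$ is smaller than
$$r_c:=\frac{\tau}{1+2c+2c^2}\qquad(\text{so that } r_1=\tau/5),$$
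then $a$ can be moved towards that region while keeping all its inlier neighbors and, unless it already sees a whole component of $M$, gaining new ones. An outlier close to the new position is retained as well, and its ball covers the overhang.

To state the result, fix $\delta\in(0,1)$ and set
$$\Lambda=\log\frac{5n}{\delta},\qquad D(E)=\sqrt{2E\Lambda}+\Lambda,\qquad E_{\rm out}=Lv_d\rho^d,\qquad E_{\rm in}=N\varphi(\rho).$$
The effect of the boundary of the cube is measured by
$$\Gamma=L\max_{x\in M^\rho\cap Q}\operatorname{Vol}(B(x,\rho)\setminus Q).$$
We always have $\Gamma\le E_{\rm out}$, and $\Gamma=0$ if $M^{2\rho}\subseteq Q$.

**Theorem 1.** *Let $M\subseteq Q$ be a compact set of reach at least $\tau$, let $\mu$ have support $M$, and let $P$ be a $w$-sample. Let $c\in(0,1]$, $0<r<r_c$, and $\varepsilon=\frac r{240}(1-r/r_c)^2$. Suppose that*
$$L\psi(\varepsilon)\ge\Lambda\qquad\text{and}\qquad N\varphi(\varepsilon)\ge2\Gamma+10D(E_{\rm out}).\tag{1}$$
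*Then, with probability at least $1-\delta$, for all integers $k$ with*
$$E_{\rm out}+D(E_{\rm out})<k\le E_{\rm out}+E_{\rm in}-\Gamma-D(E_{\rm out})-D(E_{\rm in}),\tag{2}$$
*we have $X\subseteq M^\rho$ and the pair $(k,r)$ reconstructs $M$. If $\varepsilon\le\rho$, and in particular if $c=1$, such integers exist.*

For example, fix $w\in(0,1)$ and $r<r_c$ with $M^{2\rho}\subseteq Q$, and take $\delta=1/n$. All terms $D(\cdot)$ are $O(\sqrt{n\log n})$. Hence (1) and (2) hold for large $n$ when
$$k=\big\lceil wn\,v_d\rho^d+(1-w)n\,\kappa\big\rceil\qquad\text{with any fixed }\kappa\in(0,\varphi(\rho)),\tag{3}$$
and $(k,r)$ reconstructs $M$ with probability tending to $1$. This statement becomes false just beyond $r_c$.

**Theorem 2.** *Let $c\in(0,1]$ and $\frac1{1+2c+2c^2}<\lambda<\frac1{1+2c}$. In some dimension $d$, there are a closed manifold $M$ of some reach $\tau$ and a measure $\mu$ with a smooth positive density on $M$ with the following property. For $r=\lambda\tau$ we have $M^{2\rho}\subseteq Q$, and there is $\kappa\in(0,\varphi(\rho))$ such that, for every $w\in(0,1)$ and $k$ as in (3), the probability that $C^{(c)}_{k,r}(P)\simeq M$ tends to $0$.*

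**Uniformly sampled manifolds.** Theorem 1 has large constants, and it needs a minimum number of outliers. In the model of [10], both drawbacks can be avoided by using a shorter interval of degrees.

**Theorem 3.** *Let $M\subseteq Q$ be a closed $m$-manifold of reach at least $\tau$, let $\mu$ be uniform, and let $w\in[0,1)$, $c=1$ and $0<r\le\tau/20$. Put*
$$E_0=\frac{Nv_mr^m}{\operatorname{Vol}(M)},\qquad E_{\rm far}=E_{\rm out}+1.82^mE_0,\qquad E_{\rm on}=E_{\rm out}-\Gamma+1.99^mE_0.$$
*Suppose that $E_0\ge9^m\log\frac{2\cdot17^m\operatorname{Vol}(M)}{\delta v_mr^m}$. Then, with probability at least $1-\delta$, the pair $(k,r)$ reconstructs $M$ for all integers $k$ with*
$$E_{\rm far}+D(E_{\rm far})<k\le E_{\rm on}-D(E_{\rm on}).$$

All parameters admitted by [10, Theorem 2] are admitted here; see Appendix C.

**Extension to $w\to1$.** The background degree $E_{\rm out}$ appears on both sides of (2), so the inliers compete only with its fluctuations. Their fraction may therefore tend to zero, and we can say how fast. Let
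$$N^*(n)=\begin{cases}\sqrt n&\text{if }d\le2m,\\ n^{m/d}(\log n)^{1-m/d}&\text{if }d>2m.\end{cases}$$

**Theorem 4.** *Fix a closed $m$-manifold $M$ of reach at least $\tau$, with its uniform measure, and fix $\xi\in(0,\tau)$ with $M^{4\xi}\subseteq Q$. Let $c=1$, $n\to\infty$ and $N=N(n)\le n/2$.*

1. *If $N/N^*\to\infty$, there are parameters $(k_n,r_n)$ that, with probability tending to $1$, reconstruct $M$ and satisfy $X^{r_n}\subseteq M^\xi$.*
2. *If $N/N^*\to0$, no deterministic sequence $(k_n,r_n)$ achieves even $M\subseteq X^{r_n}\subseteq M^\xi$ with probability tending to $1$.*

**Differences to Kerber and Razanaparany [10].** Their proof discards all points outside a thin tube around $M$ and then applies the theorem of Attali et al. For $c=1$, this means comparing degrees at unrelated places of $M$, which requires a nearly uniform measure and a large $k$. Our Theorem 3 follows their strategy with sharper estimates.

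Theorem 1 uses a different argument. It compares only nearby points whose sets of inlier neighbors are nested, so it needs no volume estimate and no upper bound on the density. From [1] we borrow the retraction along segments to nearest points, and the idea of examining a point where such a segment re-enters the union of balls.

**Outline of the rest of the paper.** Section 3 proves a deterministic reconstruction criterion. Sections 4 to 7 prove the four theorems in order.

## 3 Topological inference

We use two facts due to Federer [9, Theorem 4.8]. First, $\pi_M$ is continuous at points of distance less than $\tau$ from $M$. Second, if $x=z+t\nu$ with $z=\pi_M(x)$, $\|\nu\|=1$ and $0<t<\tau$, then
$$\langle y-z,\nu\rangle\le\frac{\|y-z\|^2}{2\tau}\qquad\text{for all }y\in M.\tag{4}$$
Equivalently, $\|y-(z+\tau\nu)\|\ge\tau$. For a closed manifold, (4) holds for every unit normal $\nu$ at $z$ [9, Theorem 4.18].

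In this section, $0<r<r_c$, $\theta=1-r/r_c$ and $\eta=r\theta^2/60$. The definition of $r_c$ gives $r+\rho<\tau$ and
$$\tau^2-(\tau-r)^2-(r+\rho)^2=2\tau r\theta.\tag{5}$$

**Moving an overhanging ball.** The next lemma is the geometric core of the paper.

**Lemma 5.** *Let $x\in Q$ have distance $t\in[r-\eta,\tau)$ from $M$, and let $\nu=(x-\pi_M(x))/t$. Let $a\in\mathbb R^d$ satisfy $\|a-x\|=r$ and $\langle a-x,\nu\rangle\ge0$. Then there is $a'\in Q$ with*
$$\|a'-x\|\le r-\eta\qquad\text{and}\qquad\|a'-y\|\le\rho-\eta\quad\text{for all }y\in M\cap B(a,\rho+2\eta).$$

*Proof.* Put $\sigma=\rho+2\eta$ and $H=\frac{14}{15}r\theta$, and let $y\in M\cap B(a,\sigma)$. We first show that $y$ lies at depth at least $H$ below $x$.

By (4), we have $\|y-x-(\tau-t)\nu\|\ge\tau$. Also $\|y-x\|\le r+\sigma$. Expanding the square gives
$$2(\tau-t)\langle x-y,\nu\rangle\ge\tau^2-(\tau-r+\eta)^2-(r+\rho+2\eta)^2.$$
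The last two squares exceed the corresponding ones in (5) by $\eta(2\tau-2r+\eta)\le2\tau\eta$ and by $4\eta(r+\rho+\eta)\le6\tau\eta$. The right-hand side is therefore at least $2\tau(r\theta-4\eta)\ge2\tau H$. Since $0<\tau-t\le\tau$, we obtain
$$\langle a-y,\nu\rangle\ge\langle x-y,\nu\rangle\ge H.$$

Now lower $a$ to $a_1=a-h\nu$, where $h=Hr/(r+\sigma)$. Then
$$\|a_1-x\|^2\le r^2+h^2,\qquad\|a_1-y\|^2\le\sigma^2-2hH+h^2.$$
By concavity of the square root,
$$\|a_1-x\|\le r+\frac{h^2}{2r},\qquad\|a_1-y\|\le\sigma+\frac{h^2-2hH}{2\sigma}.$$
Let $a_2$ be the point of $B(x,r-\eta)$ nearest to $a_1$. It does not depend on $y$, and $\|a_2-a_1\|\le\eta+h^2/(2r)$. Hence
$$\|a_2-y\|\le\sigma+\eta+\frac{h^2}{2r}+\frac{h^2-2hH}{2\sigma}=\rho+3\eta-\frac{H^2r}{2\sigma(r+\sigma)}.$$
As $\sigma\le\frac{61}{30}r$, we have $2\sigma(r+\sigma)\le13r^2$. The last fraction is thus at least $\frac{196}{2925}r\theta^2\ge\frac1{15}r\theta^2=4\eta$, and so $\|a_2-y\|\le\rho-\eta$.

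Finally, let $a'$ be the point of $Q$ nearest to $a_2$. Since $Q$ is convex and contains $x$ and $y$, replacing $a_2$ by $a'$ increases neither distance. ∎

**A deterministic criterion.** No randomness is involved in the following statement.

**Proposition 6.** *Let $P$ consist of finitely many inliers in $M$ and outliers in $Q$. Let $b_-<b_+$ and $b$ be real numbers such that:*

- *(A) every open $\eta$-ball centered in $M$ contains at least $b_+-b_-$ inliers;*
- *(B) every open $\eta$-ball centered in $Q$ contains an outlier;*
- *(C) every point of $P$ has at most $b_+$ outlier neighbors, and every point of $P\cap M^\rho$ has at least $b_-$;*
- *(D) every inlier has at least $b$ inlier neighbors.*

*Then, for every integer $k$ with $b_+<k\le b_-+b$, we have $X\subseteq M^\rho$ and $(k,r)$ reconstructs $M$.*

*Proof.* By (C) and (D), all inliers are retained. With (A), this gives $M^{r-\eta}\subseteq X^r$. Since $k>b_+$, every retained point has an inlier neighbor. Thus $X\subseteq M^\rho$, and $\pi_M$ is defined and continuous on $X^r\subseteq M^{r+\rho}$.

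Moving each point straight to its nearest point in $Q$ preserves every ball centered in $Q$. So $X^r$ deformation retracts onto $X^r\cap Q$. It now suffices to show that $[\pi_M(x_1),x_1]\subseteq X^r$ for every $x_1\in X^r\cap Q$. These segments lie in $Q$, and moving along them then deformation retracts $X^r\cap Q$ onto $M$.

Suppose that some point $x_0$ of such a segment is not in $X^r$. Let $x$ be the first point of $X^r$ on the way from $x_0$ to $x_1$. Write $x=z+t\nu$, with $z=\pi_M(x)=\pi_M(x_1)$ and $\|\nu\|=1$. Then $x\in Q$ and $r-\eta<t<\tau$. Choose $a\in X$ with $\|a-x\|\le r$. For all small $s>0$ we have $\|a-(x-s\nu)\|>r$, which forces $\|a-x\|=r$ and $\langle a-x,\nu\rangle\ge0$.

Take $a'$ from Lemma 5. By (B), there is an outlier $q$ with $\|q-a'\|<\eta$. It satisfies
$$\|q-x\|<r\qquad\text{and}\qquad M\cap B(a,\rho+2\eta)\subseteq B(q,\rho).\tag{6}$$
We claim that $q$ is retained. Then $x$ is an interior point of $X^r$, contrary to its choice.

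Let $p$ be an inlier neighbor of $a$, and let $K$ be the connected component of $M$ containing $p$. By (6), $q\in M^\rho$, so $q$ has at least $b_-$ outlier neighbors.

*Case 1: some $y\in K$ has $\|y-a\|=\rho+\eta$.* The open $\eta$-ball around $y$ lies in $B(a,\rho+2\eta)\setminus B(a,\rho)$. By (6) and (A), $q$ has all the inlier neighbors of $a$ and at least $b_+-b_-$ more. Since $a$ has at most $b_+$ outlier neighbors, the degree of $q$ is at least that of $a$, and hence at least $k$.

*Case 2: there is no such $y$.* Then $K\subseteq B(a,\rho+\eta)$ by connectedness, and $K\subseteq B(q,\rho)$ by (6). Every inlier neighbor $p'$ of $p$ lies in $K$, because $\rho<\tau$ and so $\pi_M$ maps the segment $[p,p']$ to a path in $M$. By (D), the degree of $q$ is at least $b+b_-\ge k$. ∎

## 4 Proof of Theorem 1

We need the following form of the Bernstein and Chernoff bounds (Appendix A).

**Lemma 7.** *Let $Z$ be a sum of independent Bernoulli variables, and let $E\ge0$. If $\mathbb EZ\le E$, then $1+Z\le E+D(E)$ with probability at least $1-e^{-\Lambda}$. If $\mathbb EZ\ge E$, then $Z\ge E-D(E)$ with probability at least $1-e^{-\Lambda}$.*

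We apply it to the neighbors of a sample point after conditioning on the position of that point. In upper bounds, the summand $1$ accounts for the point itself. In lower bounds, the fact that the point is its own neighbor can only raise the mean.

*Proof of Theorem 1.* Note that $\varepsilon=\eta/4$. Write $\Delta=D(E_{\rm out})\ge\Lambda$. We verify the conditions of Proposition 6 with
$$b_+=E_{\rm out}+\Delta,\qquad b_-=E_{\rm out}-\Gamma-\Delta,\qquad b=E_{\rm in}-D(E_{\rm in}).$$
For these values, its range of $k$ is exactly (2). By Lemma 7 and a union bound over the sample, (C) and (D) fail with total probability at most $3ne^{-\Lambda}$.

Since $\sqrt{2E\Lambda}\le E/2+\Lambda$, condition (1) implies
$$E-D(E)\ge E/2-2\Lambda\ge\Gamma+3\Delta\qquad\text{for all }E\ge N\varphi(\varepsilon).\tag{7}$$

For (A), choose a maximal family of disjoint $\varepsilon$-balls centered in $M$. It has at most $1/\varphi(\varepsilon)\le N$ members. Every point of $M$ is within $2\varepsilon$ of one of the centers, so every open $\eta$-ball centered in $M$ contains a member. By Lemma 7 and (7), a given member contains fewer than $\Gamma+2\Delta=b_+-b_-$ inliers with probability at most $e^{-\Lambda}$. So (A) fails with probability at most $ne^{-\Lambda}$.

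For (B), use a maximal family of disjoint $\varepsilon$-balls centered in $Q$ in the same way. It has at most $1/\psi(\varepsilon)\le L$ members. Each contains no outlier with probability at most $e^{-L\psi(\varepsilon)}\le e^{-\Lambda}$.

The total failure probability is at most $5ne^{-\Lambda}=\delta$. Finally, if $\varepsilon\le\rho$, then (7) applies to $E_{\rm in}$, and the interval (2) has length at least $\Delta>1$. ∎

We add three comments on the hypotheses.

*The range of $k$.* The lower end of (2) is asymptotically optimal for every non-contractible $M$ with $M^{2\rho}\subseteq Q$. Indeed, fix $w,r,\beta>0$ and let $k\le(1-\beta)E_{\rm out}$. With probability tending to $1$, all sample points in the cube $[\rho,1-\rho]^d$ are retained and their balls cover it. Then $M$ is null-homotopic in $X^r$ and cannot be a retract of it. The upper end cannot be raised in general either: if $M$ is a single point and $\kappa>\varphi(\rho)=1$ in (3), then $X$ is empty with probability tending to $1$.

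*The boundary of the cube.* Suppose that $\varphi(s)/s^d\to\infty$ as $s\to0$, as for a manifold of dimension $m<d$ with a density bounded from below. Since $\Gamma\le nv_d\rho^d$, condition (1) holds for every $w\in(0,1)$ if $r$ is chosen small and then $n$ large. In this case $M$ may touch the boundary of $Q$.

*The number of outliers.* The first condition in (1) cannot be dropped. Let $c=1$ and $L=2$, let $M$ be the center of the unit square, and let $r$ be small. With a positive probability independent of $N$, the two outliers and $M$ form an almost equilateral triangle of side $1.9r$. Then $X^r$ is homotopy equivalent to a circle for all $k\le N$.

## 5 Proof of Theorem 2

We place two concentrations of mass on a circle, so that the balls around the outliers they retain meet across a chord. The cycle cut off by this chord resembles those in the examples of Attali et al. [1]. To keep other outliers from filling it, we multiply the circle by a sphere of high dimension. We work with $\tau=1$ and $r=\lambda$, and rescale at the end.

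**The planar configuration.** Let $S^1\subset\mathbb R^2$ be the unit circle, and put $R=r+\rho$. The assumptions on $\lambda$ say that $R<1$ and $R^2+(1-r)^2>1$. Choose $g$ with $\sqrt{1-R^2}<g<1-r$, and put $x=(g,0)$. For $\beta\in(0,\rho/2)$ let
$$y_\pm=\Big(\sqrt{1-(R-2\beta)^2},\ \pm(R-2\beta)\Big)\in S^1.$$
As $\beta\to0$, we have $\|x-y_\pm\|^2\to R^2+(g-\sqrt{1-R^2})^2>R^2$. We can therefore fix $\beta$ so small that the chord $[y_-,y_+]$ separates $0$ from $x$ in the unit disk, and that
$$W=(S^1)^{r+\beta}\cup B(y_+,R+\beta)\cup B(y_-,R+\beta)$$
contains neither $0$ nor $x$. The inclusion of $\Theta=S^1\cup[y_-,y_+]$ into $\mathbb R^2\setminus\{0,x\}$ is a homotopy equivalence.

**The manifold.** Let $M=S^1\times\Sigma\subset\mathbb R^2\times\mathbb R^{j+1}$, where $\Sigma$ is a round $j$-sphere of radius $T\ge1$. Nearest points are found factor by factor, so $M$ has reach $1$. Let $\Pi$ be the projection to $\mathbb R^2$, and let $\mu_0$ be the uniform measure on $M$. By symmetry, $f=\mu_0(B(z,\rho))$ is the same for all $z\in M$. Since $\rho<1$, we have $f\le\frac12$.

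For given $j$, take $T$ so large that every ball of radius $u\le1$ cuts out of $\Sigma$ a volume of at most $2v_ju^j$, and of at least $\frac12v_ju^j$ when it is centered on $\Sigma$. If $\Pi(a)\notin(S^1)^\beta$, integration over $S^1$ gives
$$\operatorname{Vol}(M\cap B(a,\rho))\le4\pi v_j(\rho^2-\beta^2)^{j/2}.$$
If $z\in M$, integration over the arc of length $\beta$ centered at $\Pi(z)$ gives
$$\operatorname{Vol}(M\cap B(z,\rho))\ge\tfrac\beta2v_j(\rho^2-\beta^2/4)^{j/2}.$$
The ratio of these bounds tends to $0$ as $j\to\infty$. Fix $j\ge2$, and then $T$, such that
$$\mu_0(B(a,\rho))\le f/2\qquad\text{whenever }\Pi(a)\notin(S^1)^\beta.\tag{8}$$

**The measure.** Fix $e\in\Sigma$ and put $\hat y_\pm=(y_\pm,e)$. Let $\mu_\pm$ be probability measures with smooth densities on $M$, supported in $B(\hat y_\pm,\beta)$. Set
$$\mu=\tfrac12\mu_0+\tfrac14\mu_++\tfrac14\mu_-,\qquad\kappa=f/3.$$
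Then $\kappa<f/2\le\varphi(\rho)$. Take a cube containing $M^{2\rho}$ and identify it with $Q$ by a similarity. We keep writing lengths in the original units.

*Proof of Theorem 2.* All statements below hold with probability tending to $1$. By Lemma 7 with $\delta=1/n$, every degree is within $O(\sqrt{n\log n})$ of its conditional mean. So, for $k$ as in (3), a sample point $a$ is retained if $\mu(B(a,\rho))\ge f/2$, and it is discarded if $\mu(B(a,\rho))\le f/4$. In the first case we use that $a\in M^\rho$, so that $B(a,\rho)$ lies in the cube.

In particular, all inliers and all outliers in $B(\hat y_\pm,\rho-\beta)$ are retained. These points are $\beta$-dense in $M$ and in the two balls, respectively. Hence $X^r$ contains $M$ and both balls $B(\hat y_\pm,R-2\beta)$, and therefore it contains $\Theta\times\{e\}$.

Conversely, by (8), every retained point projects into $(S^1)^\beta$ or lies within $\rho+\beta$ of $\hat y_+$ or $\hat y_-$. Hence $\Pi(X^r)\subseteq W$. The composition
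$$\Theta\times\{e\}\hookrightarrow X^r\xrightarrow{\ \Pi\ }\mathbb R^2\setminus\{0,x\}$$
is a homotopy equivalence, so the first Betti number of $X^r$ is at least $2$. That of $M$ is $1$. ∎

## 6 Proof of Theorem 3

As in [10], we use the following reconstruction theorem.

**Theorem 8** (Attali et al. [1, Theorem 3]). *Let $M$ have reach at least $\tau$, and let $0<s,\alpha<\tau$. If $X\subseteq M^s$, $M^\alpha\subseteq X^r$ and $r^2\le(\tau-s)^2-(\tau-\alpha)^2$, then $X^r$ deformation retracts onto $M$.*

We also need volume bounds whose relative error is quadratic in the radius. They are proved in Appendix B.

**Lemma 9.** *Let $M$ be a closed $m$-manifold of reach at least $\tau$. For $z\in M$ and $0<u<2\tau$,*
$$v_mu^me^{-mu^2/(4\tau^2)}\le\operatorname{Vol}(M\cap B(z,u))\le v_mu^m\Big(1-\frac{u^2}{4\tau^2}\Big)^{-3m/2}.$$

Finally, let $x=z+t\nu$, where $t\ge0$ and $\nu$ is a unit normal at $z\in M$. Applying (4) to $\pm\nu$ gives, for all $y\in M$,
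$$t^2+(1-t/\tau)\|y-z\|^2\le\|x-y\|^2\le t^2+(1+t/\tau)\|y-z\|^2.\tag{9}$$
The left inequality is the one behind [10, Lemma 9].

*Proof of Theorem 3.* We establish coverage, bound the degrees, and apply Theorem 8.

*Coverage.* Choose a maximal family of disjoint balls of radius $r/16$ centered in $M$. By Lemma 9, it has at most $17^m\operatorname{Vol}(M)/(v_mr^m)$ members. The concentric balls of radius $r/8$ cover $M$, and each contains no inlier with probability at most $e^{-E_0/9^m}$. So, with probability at least $1-\delta/2$, every point of $M$ is within $r/4$ of an inlier.

*Degrees.* For $z\in M$, Lemma 9 gives
$$\operatorname{Vol}(M\cap B(z,2r))\ge v_m(2re^{-1/400})^m\ge v_m(1.99r)^m.$$
Thus the conditional mean degree of an inlier is at least $E_{\rm on}$.

Now let $x$ have distance $t\in(0.93r,2r]$ from $M$. By (9), $M\cap B(x,2r)\subseteq B(\pi_M(x),u)$, where $u^2=(4r^2-t^2)/(1-t/\tau)$. The derivative of this expression in $t$ has the sign of $t^2+4r^2-2t\tau$, which is negative. Hence
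$$u^2\le\frac{4-0.93^2}{1-0.93/20}\,r^2\le3.29r^2.$$
Since $\sqrt{3.29}\,(1-3.29/1600)^{-3/2}<1.82$, Lemma 9 gives $\operatorname{Vol}(M\cap B(x,2r))\le v_m(1.82r)^m$. This bound is trivial for $t>2r$. So a sample point outside $M^{0.93r}$ has in expectation at most $E_{\rm far}$ neighbors besides itself.

By Lemma 7, the following holds with probability at least $1-ne^{-\Lambda}=1-\delta/5$: for all $k$ in the stated interval, every inlier is retained and $X\subseteq M^{0.93r}$.

*Reconstruction.* Assume both events. Let $x\in M^{0.96r}$, and let $y$ be an inlier within $r/4$ of $\pi_M(x)$. By (9), $\|x-y\|^2\le(0.96^2+1.05/16)r^2<r^2$. So $M^{0.96r}\subseteq X^r$. As $\tau\ge20r$,
$$(\tau-0.93r)^2-(\tau-0.96r)^2=0.03r(2\tau-1.89r)>r^2,$$
and Theorem 8 applies. ∎

## 7 Proof of Theorem 4

In this section, implicit constants may depend on $M$, $d$ and $\xi$, and we drop the index $n$ from $k_n$ and $r_n$. We write $Y=O_P(a_n)$ if $Y/a_n$ is bounded in probability. By Lemma 9, $\mu(B(z,s))\asymp s^m$ uniformly for $z\in M$ and $0<s\le1$. We use three known inequalities.

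- **(VC)** For $K$ independent, identically distributed points in $\mathbb R^d$, consider the supremum over all balls of the absolute difference between the number of points in the ball and its mean. Its expectation is at most $C_d\sqrt K$ [17, Theorem 8.3.23].
- **(S)** If $Z$ is binomial with parameters $K$ and $p\le\frac14$, and $k$ is an integer with $Kp\le k\le K$, then $\Pr(Z\ge k)\ge1-\Phi\big((k-Kp)/\sqrt{Kp(1-p)}\big)$. Here $\Phi$ is the standard normal distribution function [16].
- **(M)** Multinomial counts satisfy $\Pr(Z_i<k\text{ for all }i)\le\prod_i\Pr(Z_i<k)$, where $i$ ranges over any set of cells [11].

*Proof of part 1.* Let $d>2m$. Take $r=C(\log n/n)^{1/d}$ and $\delta=1/n$ in Theorem 1. For large $n$ we have $\Gamma=0$, $\varepsilon\ge r/300$ and $\Lambda\le3\log n$. Since $L\ge n/2$, the first condition in (1) holds if the constant $C$ is large enough. Moreover, $D(E_{\rm out})=O(\log n)$, whereas
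$$N\varphi(\varepsilon)\gtrsim Nr^m=C^m(N/N^*)\log n.$$
So the second condition holds for large $n$. Theorem 1 provides $k$, and $X^r\subseteq M^{3r}\subseteq M^\xi$.

Let $d\le2m$. Fix $r=\min\{\tau/10,\xi/3\}$, and choose $\Delta=\Delta(n)$ with $\Delta/\sqrt n\to\infty$ and $\Delta/N\to0$. By (VC), with probability tending to $1$, the numbers of inliers and of outliers in every ball are within $\Delta$ of their means. For large $n$, the conditions of Proposition 6 then hold with $b_\pm=E_{\rm out}\pm\Delta$ and $b=E_{\rm in}-\Delta$. The choice $k=\lceil E_{\rm out}+E_{\rm in}/2\rceil$ works. ∎

For part 2, we compare the largest degree far from $M$ with the degrees near a single point of $M$. The estimate of the former is of a kind familiar from random geometric graphs [13].

*Proof of part 2.* Suppose that $N/N^*\to0$, and that $M\subseteq X^r\subseteq M^\xi$ with probability tending to $1$. Along a normal ray, the distance to $M$ grows at unit speed until it reaches $\tau$. So $M^\xi$ contains no ball of radius larger than $\xi$, and hence $r\le\xi$ for large $n$. After passing to a subsequence, $r$ converges.

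The assumption $M^{4\xi}\subseteq Q$ gives $\xi\le\frac18$ and $p:=v_d(2r)^d\le2^{-d}\le\frac14$. It also shows that
$$U=[2\xi,1-2\xi]^d\setminus[3\xi,1-3\xi]^d$$
is disjoint from $M^\xi$. So, with probability tending to $1$, no sample point in $U$ is retained. Note that $2r$-balls centered in $U$ lie in $Q$. Write $E=E_{\rm out}=Lp$ and $k=E+t\sqrt E$.

*Step 1: for large $n$, we have $r>s:=(\gamma\log n/n)^{1/d}$, where $\gamma=m/(2dv_d)$.*

In both cases $N^*\le n^{m/d}(\log n)^{1-m/d}$, so $Ns^m=o(\log n)$. There are $n^{m/d-o(1)}$ disjoint $s$-balls centered in $M$. Each contains no sample point with probability at least
$$(1-v_ds^d)^n\big(1-O(s^m)\big)^N=n^{-m/(2d)-o(1)}.$$
These events are pairwise negatively correlated, and the expected number of empty balls tends to infinity. By Chebyshev's inequality, $M\not\subseteq P^s$ with probability tending to $1$. This proves the step. In particular, $E\gtrsim\log n$.

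*Step 2: $t\to\infty$ and $t\gtrsim\sqrt{\log(1/r)}$.*

The first outlier lies in $U$ with probability $\operatorname{Vol}(U)>0$. Given this, its number of other outlier neighbors is binomial with parameters $L-1$ and $p$. If $t$ were bounded above along a subsequence, the central limit theorem would show that this outlier is retained with probability bounded away from $0$. So $t\to\infty$, which completes the step unless $r\to0$.

Let $r\to0$, and suppose that $t\le\frac12\sqrt{\log(1/r)}$ along a subsequence. Consider the first $J=\lfloor r^{-1/2}\rfloor=o(n)$ outliers. With probability tending to $1$, at least $J\operatorname{Vol}(U)/2$ of them lie in $U$. Since $J^2r^d\to0$, their $2r$-balls are also disjoint with probability tending to $1$. Condition on such positions.

Each ball with center in $U$ receives a binomial number of the other $L-J$ outliers, with mean $E-o(1)$ and variance $(1-o(1))E$. Since $E\le k=O(E)=o(n)$, inequality (S) applies. It shows that this number is at least $k$ with probability at least $r^{1/8+o(1)}\ge r^{1/4}$. By (M), the probability that none of these centers is retained is at most
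$$(1-r^{1/4})^{J\operatorname{Vol}(U)/2}\to0.$$
This is a contradiction.

*Step 3: $Nr^m\gtrsim t\sqrt E$.*

Fix $z\in M$. With probability tending to $1$, some retained point lies in $B(z,r)$. All its neighbors lie in $B^*=B(z,3r)\subseteq Q$.

The number $K$ of outliers in $B^*$ is $(3/2)^dE+O_P(\sqrt E)$. Given $K$, these outliers are independent and uniform in $B^*$. By (VC), the largest number of outliers in a $2r$-ball contained in $B^*$ is
$$(2/3)^dK+O_P(\sqrt K)=E+O_P(\sqrt E).$$
By Markov's inequality, $B^*$ contains $O_P(Nr^m)$ inliers. Hence $t\sqrt E\le O_P(\sqrt E)+O_P(Nr^m)$, and the step follows because $t\to\infty$.

*Conclusion.* Steps 2 and 3 give
$$N^2\gtrsim n\,r^{d-2m}\log(1/r).$$
If $d\le2m$, the right-hand side is at least $n$, because $r\le\frac18$. If $d>2m$, it is increasing in $r$ on $(0,\frac18]$, so by Step 1 it is $\gtrsim n^{2m/d}(\log n)^{2-2m/d}$. In both cases $N\gtrsim N^*$, a contradiction. ∎

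## 8 Discussion and outlook

**Sample sizes.** Kerber and Razanaparany consider a sphere of radius $0.4$ in $[0,1]^3$ with $w=\delta=0.1$, for which their theorem requires at least $45.6$ billion points. In Theorem 3, take $n=3\cdot10^6$ and $r=0.02$. Then $E_0=1687.5$, while the required value is below $1300$. Moreover,
$$E_{\rm far}+D(E_{\rm far})<6152,\qquad E_{\rm on}-D(E_{\rm on})>6162.$$
So $k=6160$ reconstructs the sphere with probability at least $0.9$.

Theorem 1 pays for its generality with much larger constants. For $c<\frac12$, its range of radii contains the range in [10, Theorem 1], but we claim no numerical improvement of the sample size in that theorem.

**Further work.** The example in Theorem 2 uses a non-uniform density and a large dimension. For uniformly sampled closed manifolds and $c=1$, we only know that the optimal replacement for $\tau/5$ lies between $\tau/5$ and $\tau/3$. The upper bound comes from a round sphere, whose interior is filled in when $r>\tau/3$ and $\kappa$ is small.

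The lower bound in Theorem 4 concerns deterministic parameters and reconstruction inside a tube around $M$. It does not address other estimators or accidental homotopy equivalences. Whether the transition for $d>2m$ takes place at a sharp constant multiple of $N^*$ remains open.

## Appendix A. Degree concentration

*Proof of Lemma 7.* Let $u=\mathbb EZ$. Bernstein's inequality [7, Theorem 2.10] and the Chernoff bound for the lower tail give
$$\Pr\big(Z>u+\sqrt{2u\Lambda}+\Lambda/3\big)\le e^{-\Lambda},\qquad\Pr\big(Z<u-\sqrt{2u\Lambda}\big)\le e^{-\Lambda}.$$
The first claim follows because $\Lambda\ge\log5>\frac32$, so that $1+\Lambda/3\le\Lambda$. The second claim is trivial if $E-D(E)\le0$. Otherwise it follows because $u\mapsto u-\sqrt{2u\Lambda}$ is increasing where it is positive. ∎

## Appendix B. Proof of the volume bounds

The argument is the usual proof of the monotonicity formula [15], combined with (4).

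*Proof of Lemma 9.* Rescale so that $\tau=1$. Let $f(y)=\|y-z\|$ on $M$, and let $V(u)=\operatorname{Vol}\{f\le u\}$.

By (4), the component of $y-z$ normal to $M$ at $y$ has length at most $f(y)^2/2$. Hence $1-f^2/4\le\|\nabla f\|^2\le1$ away from $z$. So every $u\in(0,2)$ is a regular value of $f$, and the coarea formula gives $V'(u)=\int_{f=u}\|\nabla f\|^{-1}$. The quantity $F(u)=u\int_{f=u}\|\nabla f\|$ therefore satisfies
$$u(1-u^2/4)V'(u)\le F(u)\le uV'(u).$$

The Laplacian of $f^2/2$ on $M$ equals $m+\langle\mathbf h,y-z\rangle$, where $\mathbf h$ is the trace of the second fundamental form at $y$. This is a normal vector of length at most $m$ [12, Proposition 6.1]. By the divergence theorem, $F(u)$ is the integral of this Laplacian over $\{f\le u\}$, so
$$m(1-u^2/2)V(u)\le F(u)\le m(1+u^2/2)V(u).$$
Combining the two displays yields
$$m\Big(\frac1u-\frac u2\Big)\le\frac{V'(u)}{V(u)}\le m\Big(\frac1u+\frac{3u/4}{1-u^2/4}\Big).$$
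Both bounds follow by integration, since $V(u)/(v_mu^m)\to1$ as $u\to0$. ∎

## Appendix C. Comparison of hypotheses

We check that Theorem 3 contains [10, Theorem 2]. Put $\ell=\log(2n/\delta)$ and $E_1=(47/24)^mE_0$. In our notation, that theorem assumes $r\in[\tau/150,\tau/60]$,
$$N\ge\frac{20040^m\operatorname{Vol}(M)}{v_m\tau^m}\log\frac{2\cdot40020^m\operatorname{Vol}(M)}{\delta v_m\tau^m},$$
and
$$1+E_{\rm far}+\sqrt{n\ell/2}<k\le E_1-\sqrt{N\ell/2}.\tag{10}$$
Our condition on $E_0$ follows, because $9/r\le1350/\tau$ and $17/r\le2550/\tau$.

Lemma 9 with $u=\tau$ gives $\operatorname{Vol}(M)\ge v_m\tau^me^{-m/4}$. Hence $E_1\le N(e^{1/4}/30)^m\le N/20$. Then (10) forces $E_{\rm far}\le N/20$ and $\ell\le N/200$. In particular $n\ge2$, so $\Lambda\le2\ell$. For every $E\le N/20$ we get
$$D(E)\le\big(\sqrt{1/5}+2/\sqrt{200}\big)\sqrt{N\ell}<\sqrt{N\ell/2}.$$
Therefore (10) implies $E_{\rm far}+D(E_{\rm far})<k\le E_1-D(E_1)$. Finally, $E_1\le E_{\rm on}$, and $E\mapsto E-D(E)$ is increasing where it is positive. So $k$ lies in the interval of Theorem 3.
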